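\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\bw}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bs}{\mathbf s}
\newcommand{\bp}{\mathbf p}
\newcommand{\bg}{\mathbf g}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bL}{\mathbf L}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\bDel}{\boldsymbol\Delta}
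\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathrm H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Shortest Frames and Least Variance for Unbiased\\ Non-Coherent Over-the-Air Consensus in Flat Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the consensus step of NCOTA-DGD, a decentralized learning algorithm that needs no channel state information, can be shortened and denoised. That step mixes $d$-dimensional models with $M=d+1$ samples per slot. We consider all memoryless codes without shared randomness that, over flat Rayleigh fading, give an unbiased consensus signal of bounded variance for any number of neighbors with unknown pathlosses. With thermal noise, such a code exists if and only if $d\le M^2-1$. The exact limit is $2M-2$ for deterministic encoders and $M-1$ for energy detectors. Without thermal noise, the variance can be bounded by a multiple of the squared disagreement between neighbors if and only if $d\le\lfloor M^2/2\rfloor$. Throughout this last range, an explicit code has the least worst-case variance up to an absolute constant, at every signal-to-noise ratio (SNR). The matching lower bound shows that length times variance is at least linear in $d$. For smooth, strongly convex losses with an interior optimum, a connected network and $\mathrm{SNR}\ge1$, the NCOTA-DGD update with this code has error $\mathcal O\big((\frac{\ln K}{K})^{1/2}+(\frac{\ln K}{\mathrm{SNR}\cdot K})^{1/4}\big)$ after $K$ iterations.
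\end{abstract}

\section{Introduction}
In decentralized federated learning, $N$ devices cooperate without a server to compute
\begin{align}
\label{global}
\bw^*=\argmin_{\bw\in\mathbb R^d}\ \frac1N\sum_{i=1}^Nf_i(\bw),\tag{P}
\end{align}
where the loss $f_i$ is available only at node $i$. Michelusi \cite{source} showed that \eqref{global} can be solved over fading channels without channel state information (CSI). In his Non-Coherent Over-The-Air (NCOTA) scheme, the neighbors $j\in\cN_i$ of node $i$ transmit simultaneously. From their superposition, node $i$ extracts a \emph{consensus signal} $\mathbf d_{i,k}$ with conditional mean $\sum_{j\in\cN_i}\Lambda_{i,j}(\bw_{j,k}-\bw_{i,k})$, where $\bw_{j,k}$ is the state of node $j$ in frame $k$. The pathlosses $\Lambda_{i,j}$ are unknown but symmetric, so that
\begin{align}
\label{update}
\bw_{i,k+1}=\Pi[\bw_{i,k}+\gamma\mathbf d_{i,k}-\eta\nabla f_i(\bw_{i,k})]
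\end{align}
is a noisy form of Decentralized Gradient Descent (DGD) \cite{yuan}. Here, $\Pi$ projects onto a ball $\cW$ of radius $R$ centered at $\mathbf 0$. For smooth, strongly convex losses, the error of this algorithm, NCOTA-DGD, is $\mathcal O(K^{-1/4+\epsilon})$ after $K$ iterations.

The signaling scheme enters this guarantee through two numbers. The first is the length $M=d+1$ of each of the two slots in a frame. The second is the bound $8R^2d^2(\Lambda+\nu)^2$ on the variance of $\mathbf d_{i,k}$ \cite[Lemma 1]{source}, where $\Lambda$ bounds the total gain at a node and $\nu$ is the ratio of noise to transmit energy. We ask for the best values of both, over all memoryless codes that are unbiased for every neighborhood under flat Rayleigh fading. Encoders may use private randomness, and decoders may be arbitrary. Our results are as follows.

\emph{1) Frame length (Theorem \ref{Tlength}).} With thermal noise, the length $d+1$ is optimal for energy detection. The minimum is $\lceil d/2\rceil+1$ for deterministic encoders and $\lceil\sqrt{d+1}\rceil$ in general.

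\emph{2) Cancellation of fading (Theorems \ref{Tlength} and \ref{Tconv}).} The code of \cite{source} has a property that its analysis does not use: without thermal noise, its variance is bounded by a multiple of the squared disagreement between neighbors. We show that this property can be kept down to length $\lceil\sqrt{2d}\rceil$, and no further. Under the assumptions of \cite{source}, it gives \eqref{update} the error $\mathcal O(\sqrt{\ln K/K})$ when $\nu=0$.

\emph{3) Variance (Theorem \ref{Tvar}).} For all $M\ge\sqrt{2d}$ and $\nu\ge0$, the least worst-case variance is within absolute constant factors of
\begin{align}
\label{Phi}
\Phi\triangleq R^2\Big[\Big(1+\frac dM\Big)\Big(\Lambda^2+\frac{d\nu^2}{M^2}\Big)+\frac dM\Lambda\nu\Big].
\end{align}
At $M=d+1$, this is below the bound of \cite{source} by a factor of order at least $d^2$. For $M=\Theta(d)$ and $\nu\ge\Lambda$, it is below the variance of \emph{every} energy detector by a factor of order at least $\min\{d,\nu/\Lambda\}$.

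Subsequent non-coherent schemes also carry the model in sample energies. The extended version \cite{extended} of \cite{source} uses $2d+1$ samples and covers frequency-selective channels, \cite{robust} adds shared random rotations against interference, and \cite{deng} optimizes the powers. With $2d$ samples, \cite{reed} obtains a variance bound for client-server aggregation that does not grow with $d$. The closest study of optimality is \cite{dahl}, which compares several unbiased energy mappings and identifies the best affine one for uniform scalar data. In contrast, our converses cover all encoders and decoders in the model. Fisher-information converses for over-the-air estimation appear in \cite{lee}, for a Gaussian channel without fading. Mean-square rates $\mathcal O(1/K)$ over noisy links are known for gradient tracking \cite{zhao}; our convergence result concerns the unmodified update \eqref{update}.

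Our constructions combine known ideas. The fact that a covariance matrix resolves about $M^2$ unknowns underlies activity detection in \cite{fengler}. Signaling by subspaces is classical in non-coherent communication \cite{zheng}, and representing a matrix by its graph is the lifting of \cite{silva}. The rank-one case of our code correlates the data with a common pilot, as in \cite{wei}. To our knowledge, the random-probe consensus code, the exact lengths and the law \eqref{Phi} are new.

Sec.~\ref{model} defines the model and the codes. Sec.~\ref{limits} states their limits, and Sec.~\ref{conv} treats convergence. Sec.~\ref{num} evaluates the bounds, and Sec.~\ref{concl} concludes. The theorems are proved in the Appendix.

\emph{Notation}: $\Vert\cdot\Vert$ is the Euclidean norm of a vector or the operator norm of a matrix. Complex matrices form a real inner product space under $\mathrm{Re}\tr(\bA^\HH\bB)$, with norm $\Vert\cdot\Vert_F$. The adjoint of a real-linear map $\bA(\cdot)$ is $\bA^*(\cdot)$. We write $\preceq$ for the semidefinite order, $\mathbf e_m$ for a standard basis vector, and $\var(\bz)=\EE\Vert\bz-\EE\bz\Vert^2$.

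\section{System Model and Consensus Codes}
\label{model}
\subsection{Channel}
We adopt the channel of \cite{source} and focus on one receiver, with state $\bv\in\cW$. Fix $d\ge1$, $R,E,\Lambda>0$ and $\sigma\ge0$, and let $\nu=\sigma^2/E$ and $\mathrm{SNR}=\Lambda/\nu$. A \emph{neighborhood} $\cN$ is a finite, possibly empty, list of pairs $(\Lambda_j,\bw_j)$ with $\bw_j\in\cW$, $\Lambda_j\ge0$ and $\sum_j\Lambda_j\le\Lambda$. Neighbor $j$ sends $\bx_j\in\mathbb C^M$, and the receiver observes
\begin{align}
\label{channel}
\by=\sum_jh_j\bx_j+\mathbf n.
\end{align}
The fading coefficients $h_j\sim\mathcal{CN}(0,\Lambda_j)$, the noise $\mathbf n\sim\mathcal{CN}(\mathbf 0,\sigma^2\bI)$ and the signals $\bx_j$ are mutually independent. The squared \emph{disagreement} is
$$D=\sum_j\Lambda_j\Vert\bw_j-\bv\Vert^2\le4R^2\Lambda.$$

\subsection{Unbiased codes}
A \emph{code} of length $M$ consists of an encoder and a decoder, common to all nodes. The encoder assigns to each $\bw\in\cW$ a distribution for $\bx$, with $\EE\Vert\bx\Vert^2\le ME$. The decoder is a map $\phi(\by,\bv)\in\mathbb R^d$ that is Borel in $\by$. Both may depend on $d,R,E,\Lambda,\sigma$, but not on the neighborhood or its size. The code is \emph{unbiased} if
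\begin{align}
\label{unbiased}
\EE[\phi(\by,\bv)]=\sum_j\Lambda_j(\bw_j-\bv)\quad\text{for all }\cN,\bv,
\end{align}
and its worst-case variance $V\triangleq\sup_{\cN,\bv}\var(\phi(\by,\bv))$ is finite.

A code is \emph{deterministic} if $\bx$ is a function of $\bw$. It is an \emph{energy detector} if $\phi$ depends on $\by$ only through the moduli of its entries. For $\sigma=0$, an unbiased code is \emph{self-cancelling} if there is $a<\infty$ such that
\begin{align}
\label{cancel}
\var(\phi(\by,\bv))\le aD\quad\text{for all }\cN,\bv.
\end{align}

The \emph{simplex code} of \cite{source} is an unbiased, deterministic energy detector with $M=d+1$. It takes the barycentric coordinates $p_m(\bw)$ of $\bw$ in a simplex that contains $\cW$ and has vertices $\bz_m$, and sets
$$[\bx]_m=\sqrt{MEp_m(\bw)},\quad\phi=\sum_m\frac{|[\by]_m|^2-\sigma^2}{ME}(\bz_m-\bv).$$
If $\sigma=0$ and all $\bw_j$ equal $\bv$, flat fading multiplies all sample energies by the same factor, and $\phi=\mathbf 0$. Lemma \ref{Lsimplex} in the Appendix shows that this code is self-cancelling.

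\subsection{The probe code}
\label{probe}
We now arrange the model as a matrix, and let each node send a random probe together with its image under that matrix. Take integers $1\le r\le q$ with $r+q\le M$ and $d\le2rq$, and a real-linear isometry $\bA:\mathbb R^d\to\mathbb C^{q\times r}$.

A node with state $\bw$ selects, measurably in $\bw$, an orthonormal eigenbasis $\bu_1,\dots,\bu_r$ of $\bA(\bw)^\HH\bA(\bw)$. It forms $\bs=\bu_1\pm\bu_2\pm\dots\pm\bu_r$ with independent fair signs, so that
$$\EE[\bs\bs^\HH]=\bI,\quad\Vert\bs\Vert^2=r,\quad\Vert\bA(\bw)\bs\Vert=\Vert\bw\Vert.$$
With $\alpha^2=ME/(2r)$ and $\beta^2=ME/(2R^2)$, it transmits
\begin{align}
\bx=[\,\alpha\bs;\ \beta\bA(\bw)\bs;\ \mathbf 0\,].
\end{align}
Every realization satisfies $\Vert\bx\Vert^2\le ME$. Let $\by_1\in\mathbb C^r$ and $\by_2\in\mathbb C^q$ be the first two blocks of $\by$. The receiver, which does not know the probes, computes
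\begin{gather}
\nonumber
\hat\bs=\by_1/\alpha,\qquad\brho=\by_2/\beta-\bA(\bv)\hat\bs,\\
\phi(\by,\bv)=\bA^*(\brho\,\hat\bs^\HH)+\frac{\sigma^2}{\alpha^2}\bv.
\end{gather}

To analyze this code, use \eqref{channel} to write
\begin{align*}
\hat\bs&=\sum_jh_j\bs_j+\frac{\mathbf n_1}{\alpha},\\
\brho&=\sum_jh_j\bA(\bw_j-\bv)\bs_j+\frac{\mathbf n_2}{\beta}-\frac{\bA(\bv)\mathbf n_1}{\alpha}.
\end{align*}
Hence $\EE[\brho\hat\bs^\HH]=\sum_j\Lambda_j\bA(\bw_j-\bv)-(\sigma^2/\alpha^2)\bA(\bv)$, which gives \eqref{unbiased}. Since $\bA^*$ is a contraction, $\var(\phi)\le\EE[\Vert\brho\Vert^2\Vert\hat\bs\Vert^2]$.

Given the probes, $(\hat\bs,\brho)$ is circularly symmetric Gaussian. With $\EE'$ denoting this conditional expectation,
\begin{align*}
\EE'[\Vert\brho\Vert^2\Vert\hat\bs\Vert^2]&=\EE'\Vert\brho\Vert^2\,\EE'\Vert\hat\bs\Vert^2+\Vert\EE'[\brho\hat\bs^\HH]\Vert_F^2\\
&\le2\,\EE'\Vert\brho\Vert^2\,\EE'\Vert\hat\bs\Vert^2.
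\end{align*}
For all probes, $\EE'\Vert\hat\bs\Vert^2\le r(\Lambda+\sigma^2/\alpha^2)$. Moreover, $\EE\Vert\brho\Vert^2=D+q\sigma^2/\beta^2+\Vert\bv\Vert^2\sigma^2/\alpha^2$. Therefore,
\begin{gather}
\label{ab}
\var(\phi)\le a(D+b),\\
\label{abvalues}
a=2r\Big(\Lambda+\frac{2r\nu}{M}\Big),\qquad b=\frac{2(r+q)R^2\nu}{M}.
\end{gather}
In particular, the probe code is self-cancelling when $\sigma=0$, although different neighbors send different probes.

For $d\le\lfloor M^2/2\rfloor=2\lfloor M/2\rfloor\lceil M/2\rceil$, our default choice is
\begin{align}
\label{qr}
q=\min\{\lceil M/2\rceil,\lceil d/2\rceil\},\qquad r=\lceil d/(2q)\rceil.
\end{align}
If $q=\lceil d/2\rceil$ then $r=1$, and otherwise $r\le\lfloor M/2\rfloor$. So the choice is admissible. It satisfies $r\le1+d/M$, and also $rq\le d$ because $rq<d/2+q\le d+1/2$.

\subsection{The covariance code}
\label{covcode}
Giving up self-cancellation allows a shorter code. For $d\le M^2-1$, let $\mathbf H$ be a linear isometry from $\mathbb R^d$ into the traceless Hermitian $M\times M$ matrices. The matrix $E(\bI+\mathbf H(\bw)/R)$ is positive semidefinite with trace $ME$. With its eigenpairs $(\lambda_l,\bu_l)$ and independent fair signs, send $\bx=\sum_l\pm\sqrt{\lambda_l}\bu_l$. Then $\bY=\by\by^\HH-\sigma^2\bI$ has mean $\sum_j\Lambda_jE(\bI+\mathbf H(\bw_j)/R)$. Since $\mathbf H^*(\bI)=\mathbf 0$, the decoder
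$$\phi(\by,\bv)=\frac RE\mathbf H^*(\bY)-\frac{\tr\bY}{ME}\bv$$
satisfies \eqref{unbiased}. Its variance is bounded, because $\EE\Vert\by\Vert^4\le2M^2(\Lambda E+\sigma^2)^2$.

\section{Frame Length and Variance Analysis}
\label{limits}
Each of the preceding codes attains the minimum length in its class.

\begin{theorem}
\label{Tlength}
For $\sigma>0$, an unbiased code of length $M$ exists
\begin{itemize}
\item[(a)] among energy detectors, if and only if $d\le M-1$;
\item[(b)] among deterministic codes, if and only if $d\le2M-2$;
\item[(c)] among all codes, if and only if $d\le M^2-1$.
\end{itemize}
For $\sigma=0$,
\begin{itemize}
\item[(d)] a self-cancelling code of length $M$ exists if and only if $d\le\lfloor M^2/2\rfloor$.
\end{itemize}
\end{theorem}

No continuity of the encoder is assumed. For (d), we show that \eqref{cancel} forces the subspace spanned by a node's possible transmissions to determine its state, in a pointwise Lipschitz way. The number $\lfloor M^2/2\rfloor$ is the largest real dimension of a Grassmann manifold of $\mathbb C^M$.

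The next result gives the cost of a short frame in variance.

\begin{theorem}
\label{Tvar}
For all $d,M$ and $\sigma\ge0$, every unbiased code satisfies
\begin{align}
\label{LB1}
V&\ge4R^2\Lambda^2,\\
\label{LB2}
V&\ge\frac{d}{6M}R^2\Lambda(\Lambda+\nu),\\
\label{LB3}
V&\ge\frac{d}{M^2}R^2\nu^2\max\Big\{1,\frac{d}{\pi^2M}\Big\},
\end{align}
and hence $V\ge\Phi/18$. If $d\le\lfloor M^2/2\rfloor$, the probe code with \eqref{qr} has $V\le24\Phi$. Every unbiased energy detector also satisfies
\begin{align}
\label{LB4}
V\ge\frac{d^2}{2M^2}R^2\nu^2.
\end{align}
\end{theorem}

For $M=\Theta(d)$, the optimal variance has order $R^2(\Lambda^2+\Lambda\nu+\nu^2/d)$, whereas energy detectors have variance of order at least $R^2(\Lambda^2+\nu^2)$. At low SNR, the relative phases of the samples are thus useful even without CSI. This gain relies on the fading being constant over the slot.

The main inequality is \eqref{LB2}. A Cram\'er--Rao bound at a preassigned neighborhood does not suffice to prove it, since a code may be very accurate there. We instead locate a hard neighborhood for each code, by a maximum-principle argument for the log-determinant of the received covariance. This argument applies beyond the model of Sec.~\ref{model}.

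\begin{corollary}
\label{Cseed}
Bound \eqref{LB2} remains valid under either or both of the following changes.
\begin{itemize}
\item[(i)] In \eqref{channel}, $h_j\bx_j$ is replaced by the entrywise product $\mathbf h_j\odot\bx_j$, where $\mathbf h_j\sim\mathcal{CN}(\mathbf 0,\Lambda_j\mathbf S)$ and $\mathbf S\succeq\mathbf 0$ is a fixed matrix with unit diagonal.
\item[(ii)] The code depends on a shared random seed with finitely many values, independent of the channel. The energy constraint holds for each value, and \eqref{unbiased} holds on average over the seed.
\end{itemize}
\end{corollary}

With a shared seed, nodes can go below the lengths of Theorem \ref{Tlength} by sending a common random subset of the coordinates. Corollary \ref{Cseed} shows that this cannot bring $MV$ below $dR^2\Lambda(\Lambda+\nu)/6$. Neither can coding over several fading blocks. The probe code attains this product up to a constant whenever $\sqrt{2d}\le M\le d+1$ and $\nu/\Lambda\le M^2/d$.

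\section{Convergence Analysis}
\label{conv}
We now run \eqref{update} with $\mathbf d_{i,k}=\phi(\by_{i,k},\bw_{i,k})$, from initial states in $\cW$. As in \cite{source}, each node has a fixed transmit slot, $\cN_i$ is the set of nodes in the opposite slot, $\Lambda_{i,j}=\Lambda_{j,i}$ and $\sum_{j\in\cN_i}\Lambda_{i,j}\le\Lambda$. Fading, noise and encoder randomness are drawn afresh in each frame. We keep the three assumptions of \cite{source}.

\begin{assumption}
\label{A1}
Each $f_i$ is $L$-smooth and $\mu$-strongly convex.
\end{assumption}
\begin{assumption}
The optimum is interior: $\zeta\triangleq R-\Vert\bw^*\Vert>0$.
\end{assumption}
\begin{assumption}
\label{A3}
The Laplacian with weights $\Lambda_{i,j}$, $j\in\cN_i$, has second smallest eigenvalue $\lambda_2>0$.
\end{assumption}

Let $\nabla_{\max}=\max_i\Vert\nabla f_i(\bw^*)\Vert$, and define the error and the bias bound
$$\mathcal E_k^2=\frac1N\sum_i\EE\Vert\bw_{i,k}-\bw^*\Vert^2,\quad\mathcal B=\sqrt{\frac L\mu}\,\frac{\nabla_{\max}}{\lambda_2}\,\frac\eta\gamma.$$
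The analysis uses the Lyapunov function of \cite{source,yuan}. The noise that scales with the disagreement is absorbed by the consensus step, as in consensus with relative-state-dependent noise \cite{li}.

\begin{theorem}
\label{Tconv}
Let Assumptions \ref{A1}--\ref{A3} hold. Consider an unbiased code that is measurable in all its arguments and satisfies \eqref{ab} for some $a,b\ge0$. If $\eta\le1/(2L)$, $\gamma\le1/(2\Lambda+2a)$ and $\sqrt N\mathcal B\le\zeta$, then
\begin{align}
\label{rate}
\mathcal E_k\le2Re^{-\mu\eta k/2}+2\nabla_{\max}\sqrt{\frac{a\eta}{\mu\lambda_2}}+\gamma\sqrt{\frac{ab}{\mu\eta}}+\mathcal B.
\end{align}
\end{theorem}

Only the third term calls for a vanishing consensus stepsize, and it is zero without thermal noise. For a horizon $K$, choose
\begin{align}
\label{steps}
\eta=\frac{\ln K}{\mu K},\quad\gamma=\frac{\min\{1,(\mu\eta)^{3/4}(\Lambda/\nu)^{1/4}\}}{2\Lambda+2a},
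\end{align}
where the minimum is $1$ if $\nu=0$. For the probe code with $\nu\le\Lambda$, \eqref{abvalues} gives $a\le4r\Lambda$ and $b\le2R^2\nu$. The third term of \eqref{rate} is then at most $R(\mu\eta\nu/\Lambda)^{1/4}$, and
$$\frac\eta\gamma=\frac{2\Lambda+2a}{\mu}\max\{\mu\eta,(\mu\eta\nu/\Lambda)^{1/4}\}.$$
So the conditions of Theorem \ref{Tconv} hold for large $K$, uniformly in $\nu\le\Lambda$, and we obtain the following.

\begin{corollary}
\label{Crate}
Fix a problem and a network satisfying Assumptions \ref{A1}--\ref{A3}, and let $M\ge\sqrt{2d}$. With the probe code and the stepsizes \eqref{steps},
$$\mathcal E_K=\mathcal O\bigg(\Big(\frac{\ln K}{K}\Big)^{1/2}+\Big(\frac\nu\Lambda\cdot\frac{\ln K}{K}\Big)^{1/4}\bigg),$$
uniformly in $0\le\nu\le\Lambda$. For $\nu=0$, the same rate holds for every measurable self-cancelling code, including that of \cite{source}.
\end{corollary}

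\section{Numerical Results}
\label{num}
The values below are evaluations of the formulas, not simulations. Table \ref{tab} lists the minimum lengths for the dimensions used in \cite{source} and \cite{robust}, and for a large model.

\begin{table}[h]
\centering
\caption{Minimum number of samples per slot (Theorem \ref{Tlength})}
\label{tab}
\begin{tabular}{lrrr}
\toprule
Class of codes & $d=50$ & $d=450$ & $d=10^6$\\
\midrule
Energy detectors & 51 & 451 & 1\,000\,001\\
Deterministic & 26 & 226 & 500\,001\\
Self-cancelling & 10 & 30 & 1\,415\\
All unbiased codes & 8 & 22 & 1\,001\\
\bottomrule
\end{tabular}
\end{table}

Take $d=50$ and a bandwidth of $1$\,MHz, as in \cite{source}, and let $\nu=\Lambda$. With frames of $102\,\mu$s ($M=51$), the variance bound of \cite{source} is $80\,000R^2\Lambda^2$. At the same length, \eqref{ab} gives $V\le10.5R^2\Lambda^2$ for the probe code, and \eqref{LB1} rules out any value below $4R^2\Lambda^2$. With frames of $20\,\mu$s ($M=10$, $r=q=5$), the probe code has $V\le120R^2\Lambda^2$.

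\section{Conclusions}
\label{concl}
For memoryless unbiased consensus over flat Rayleigh fading, we found the exact minimum length in four classes of codes, and the optimal worst-case variance up to constants for $M\ge\sqrt{2d}$. For $\sqrt{d+1}\le M<\sqrt{2d}$, our variance lower bound holds, but we have not matched it. The converses concern a single consensus step that must serve any number of neighbors. They do not bound the iteration count of protocols with memory.

\appendix
For an unbiased code, let $\bQ(\bw)=\EE[\bx\bx^\HH]$ at state $\bw$, so that $\tr\bQ(\bw)\le ME$. A neighborhood has received covariance
$$\bC(\cN)=\sigma^2\bI+\sum_j\Lambda_j\bQ(\bw_j).$$
If $\sigma=0$, we restrict all matrices to the span of the ranges of the $\bQ(\bw)$. This span has dimension at most $M$, and finitely many states suffice to generate it.

We write $\var_{\bC}$ for the variance under $\by\sim\mathcal{CN}(\mathbf 0,\bC)$. The converses use two lemmas, given at the end of the Appendix. Lemma \ref{Lgauss} transfers the mean and the variance bounds of a code to this Gaussian law. Lemma \ref{Linfo} extracts from any decoder Hermitian matrices $\bB(\bu)$ that satisfy \eqref{B1} and \eqref{B2}.

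\begin{proof}[Proof of Theorem \ref{Tlength}]
\emph{Existence.} For (a), pad the simplex code with zeros. For (b), use the probe code with $r=1$ and $q=M-1$, which involves no random signs. For (c), use the covariance code. For (d), use the probe code with \eqref{qr}.

\emph{Converses of (a)--(c).} Apply Lemma \ref{Linfo} to the empty neighborhood. With $\bv=\mathbf 0$, we get $\bB_1,\dots,\bB_d$ such that $\tr(\bB_l\bQ(\bw))=[\bw]_l$. With $\bv=R\mathbf e_1$, we get $\bB'$ such that $\tr(\bB'\bQ(\bw))=[\bw]_1-R$. Let $\bB_0=(\bB_1-\bB')/R$. The linear map $T(\bQ)=(\tr(\bB_l\bQ))_{l=0}^d$ satisfies
$$T(\bQ(\bw))=(1,\bw)\quad\text{for all }\bw\in\cW.$$
It therefore maps the Hermitian matrices onto $\mathbb R^{d+1}$, and $d+1\le M^2$. For an energy detector, all $\bB_l$ are diagonal, and $d+1\le M$.

For a deterministic code, the image of $\bx\mapsto T(\bx\bx^\HH)$ contains the cone $\{t(1,\bw):t>0,\bw\in\cW\}$, which has positive volume. This image is unchanged if $[\bx]_1$ is required to be real. It is thus a polynomial image of $\mathbb R^{2M-1}$, and $d+1\le2M-1$.

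\emph{Converse of (d).} Let $\bP_\bw$ be the orthogonal projector onto the range of $\bQ(\bw)$. Fix a neighborhood $\cN_0$ of total gain $\Lambda/2$ with $\bC(\cN_0)$ nonsingular, and fix $\bv$. For $0<t\le1$, multiply the gains of $\cN_0$ by $t$ and add the neighbor $(\Lambda/2,\bv)$. The resulting neighborhood has $D\le2R^2\Lambda t$ and covariance
$$\bC_t=\tfrac\Lambda2\bQ(\bv)+t\,\bC(\cN_0)\succeq c_\bv(\bP_\bv+t\bI),$$
for some $c_\bv>0$ that does not depend on $t$. By \eqref{cancel} and Lemma \ref{Lgauss}, $\var_{\bC_t}(\phi)\le2aR^2\Lambda t$.

Let $\bw\ne\bv$ and $\delta=\Vert\bP_\bw-\bP_\bv\Vert\le1$. For every $\bz$, we have $\Vert\bP_\bw\bz\Vert^2\le2\Vert\bP_\bv\bz\Vert^2+2\delta^2\Vert\bz\Vert^2$. Hence, for $t\ge\delta^2$,
$$\bQ(\bw)\preceq ME\,\bP_\bw\preceq2ME(\bP_\bv+t\bI)\preceq\frac{2ME}{c_\bv}\bC_t.$$
Apply Lemma \ref{Linfo} at $\bC_t$, with $\bu$ the unit vector along $\bw-\bv$. The Cauchy--Schwarz inequality gives
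\begin{align*}
\Vert\bw-\bv\Vert&=\tr(\bB(\bu)\bQ(\bw))\\
&\le\sqrt{\var_{\bC_t}(\phi)}\ \Vert\bC_t^{-1/2}\bQ(\bw)\bC_t^{-1/2}\Vert_F\\
&\le\sqrt{2aR^2\Lambda t}\cdot2M^{3/2}E/c_\bv.
\end{align*}
Take $t=\delta^2$, or let $t\downarrow0$ if $\delta=0$. We obtain $\ell_\bv<\infty$ such that
$$\Vert\bw-\bv\Vert\le\ell_\bv\Vert\bP_\bw-\bP_\bv\Vert\quad\text{for all }\bw\in\cW.$$

On $\cW_n=\{\bv:\ell_\bv\le n\}$, the map $\bv\mapsto\bP_\bv$ is therefore injective, and its inverse is $n$-Lipschitz. The projectors of rank $r$ in $\mathbb C^M$ form a smooth manifold of real dimension $2r(M-r)\le\lfloor M^2/2\rfloor$. Lipschitz maps do not increase Hausdorff dimension, so each $\cW_n$ has dimension at most $\lfloor M^2/2\rfloor$. The same holds for the countable union $\bigcup_n\cW_n=\cW$, whose dimension is $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tvar}]
\emph{Upper bound.} Insert $D\le4R^2\Lambda$ and $r+q\le2q$ into \eqref{ab}--\eqref{abvalues}:
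$$V\le8R^2\Big[r\Lambda^2+\frac{rq+2r^2}{M}\Lambda\nu+\frac{2r^2q}{M^2}\nu^2\Big].$$
Since $r\le1+d/M$ and $r^2\le rq\le d$, this is at most $24\Phi$.

\emph{Proof of \eqref{LB1}.} Take one neighbor $(\Lambda_1,R\mathbf e_1)$ and $\bv=-R\mathbf e_1$, so that $\EE[\phi]_1=2R\Lambda_1$. The law of $(h_1,\bx_1,\mathbf n)$ depends on $\Lambda_1$ only through $h_1$. At $\Lambda_1=\Lambda$, its score is $(|h_1|^2-\Lambda)/\Lambda^2$, with variance $\Lambda^{-2}$. Differentiating the mean from the left and applying the Cauchy--Schwarz inequality gives $2R\le\sqrt V/\Lambda$.

\emph{Proof of \eqref{LB2}.} Let $\bv=\mathbf 0$ and $R'=0.97R$. Choose $\bw_1,\dots,\bw_n\in\cW$ such that $\max_j\bth^\top\bw_j\ge R'\Vert\bth\Vert$ for all $\bth\in\mathbb R^d$, and $\sigma^2\bI+\sum_j\bQ(\bw_j)$ is nonsingular. For a probability vector $\bp$, let $\bC_\bp$ be the covariance of the neighborhood $\{(\Lambda p_j,\bw_j)\}$. Define
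\begin{gather*}
\bar\bw(\bp)=\sum_jp_j\bw_j,\qquad g(\bp)=\ln\det\bC_\bp,\\
\Psi(\bth)=\max_\bp\ \big[g(\bp)+\bth^\top\bar\bw(\bp)\big].
\end{gather*}
The function $\Psi$ is finite and continuous, and $\bC_\bp$ is nonsingular at every maximizer. Set
$$\bar M=\frac{M\Lambda}{\Lambda+\nu},\qquad c=\frac{R^2}{6\bar M}.$$

\emph{Step 1: $\Psi$ has curvature at least $c$ at some point.} Let $\bp_*$ maximize $g$, and let $\xi_l$ be the eigenvalues of $\bC_{\bp_*}-\sigma^2\bI$. Their sum is at most $\Lambda ME$. By concavity, the numbers $b_l=\xi_l/(\xi_l+\sigma^2)\in[0,1]$ have sum at most $\bar M$. For $\bp=(\bp_*+\mathbf e_j)/2$, we have $\bC_\bp\succeq(\bC_{\bp_*}+\sigma^2\bI)/2$. Hence
$$g(\bp)-g(\bp_*)\ge\sum_l\ln(1-b_l/2)\ge-\bar M\ln2.$$
Choosing $j$ with $\bth^\top\bw_j\ge R'\Vert\bth\Vert$, we see that the function
$$\tilde\Psi(\bth)=\Psi(\bth)-\Psi(\mathbf 0)-\tfrac12\bth^\top\bar\bw(\bp_*)-\tfrac c2\Vert\bth\Vert^2$$
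is at least $R'\Vert\bth\Vert/2-\bar M\ln2-c\Vert\bth\Vert^2/2$. On the sphere $\Vert\bth\Vert=4\bar M\ln2/R'$, this lower bound equals
$$\bar M\ln2\,\Big(1-\frac{4\ln2}{3\cdot0.97^2}\Big)>0.$$
Since $\tilde\Psi(\mathbf 0)=0$, there is a local minimum $\bth_0$ of $\tilde\Psi$ inside the sphere. For unit $\bu$ and small $\epsilon>0$, it follows that
\begin{align}
\label{curv}
\Psi(\bth_0+\epsilon\bu)+\Psi(\bth_0-\epsilon\bu)-2\Psi(\bth_0)\ge c\epsilon^2.
\end{align}

\emph{Step 2: the variance bounds the curvature.} Let $\bp_0$ attain $\Psi(\bth_0)$, and put $\bC=\bC_{\bp_0}$ and $s^2=\var_\bC(\bu^\top\phi)$. For any $\bp$, let
$$\bX=\bC^{-1/2}(\bC_\bp-\bC)\bC^{-1/2},\quad\boldsymbol\delta=\bar\bw(\bp)-\bar\bw(\bp_0),$$
and $t=\Vert\bX\Vert_F$. Then
\begin{align}
\label{s1}
g(\bp)-g(\bp_0)&\le\tr\bX-\frac{t^2}{2(1+t)},\\
\label{s2}
\tr\bX+\bth_0^\top\boldsymbol\delta&\le0,\\
\label{s3}
\Lambda|\bu^\top\boldsymbol\delta|&=|\tr(\bB(\bu)(\bC_\bp-\bC))|\le st.
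\end{align}
Inequality \eqref{s1} is a standard self-concordance estimate. It follows by applying $x-\ln(1+x)=\int_0^x\frac{z}{1+z}\mathrm dz\ge\frac{x^2}{2(1+|x|)}$ to the eigenvalues of $\bX$. Inequality \eqref{s2} is the first-order optimality condition at $\bp_0$, and \eqref{s3} follows from Lemma \ref{Linfo}.

Let $\epsilon'=\epsilon s/\Lambda<1/2$. Combining \eqref{s1}--\eqref{s3} and maximizing over $\bp$,
\begin{align*}
&\Psi(\bth_0\pm\epsilon\bu)-\Psi(\bth_0)\mp\epsilon\bu^\top\bar\bw(\bp_0)\\
&\qquad\le\sup_{t\ge0}\Big[\epsilon't-\frac{t^2}{2(1+t)}\Big]\le\frac{\epsilon'^2}{2(1-2\epsilon')}.
\end{align*}
The last step holds because the bracket is positive only if $1/(1+t)>1-2\epsilon'$. Add the inequalities for the two signs, compare with \eqref{curv}, and let $\epsilon\downarrow0$. This gives $s^2\ge c\Lambda^2$. Since $\bC$ does not depend on $\bu$, we may sum over an orthonormal basis. By Lemma \ref{Lgauss}, $V\ge dc\Lambda^2$, which is \eqref{LB2}.

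\emph{Proof of \eqref{LB3}.} We may assume $\sigma>0$. Apply Lemma \ref{Linfo} to the empty neighborhood and $\bv=\mathbf 0$. Define the symmetric $d\times d$ matrix $\bJ$ by $\bu^\top\bJ\bu=\Vert\bB(\bu)\Vert_F^2$. By \eqref{B2}, $V\ge\sigma^4\tr\bJ$. Taking $\bw=R\bu/\Vert\bu\Vert$ in \eqref{B1} gives
\begin{align}
\label{top}
\lambda_{\max}(\bB(\bu))\ge c_0\Vert\bu\Vert,\qquad c_0=R/(ME).
\end{align}
Thus $\bJ\succeq c_0^2\bI$, which proves the first part of \eqref{LB3}.

For the second part, let $\mathbf G$ be standard Gaussian in the space of Hermitian $M\times M$ matrices. The Sudakov--Fernique inequality \cite[Theorem 7.2.11]{vershynin} states that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum. For unit vectors, $\Vert\bz\bz^\HH-\bz'\bz'^\HH\Vert_F^2\le2\Vert\bz-\bz'\Vert^2$. We may thus compare $\bz^\HH\mathbf G\bz$ with $\sqrt2$ times a standard Gaussian linear form on $\mathbb C^M\cong\mathbb R^{2M}$, and obtain $\EE\lambda_{\max}(\mathbf G)\le2\sqrt M$.

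If $\bg$ is standard Gaussian in $\mathbb R^d$, then $\bB(\bJ^{-1/2}\bg)$ has the law of an orthogonal projection of $\mathbf G$. Jensen's inequality and \eqref{top} give $c_0\EE\Vert\bJ^{-1/2}\bg\Vert\le2\sqrt M$. Also, $\Vert\bg\Vert\ge\Vert\bg\Vert_1/\sqrt d$ and $\Vert\bg\Vert^2\le\Vert\bJ^{1/2}\bg\Vert\Vert\bJ^{-1/2}\bg\Vert$. Therefore,
\begin{align*}
\frac{2d}{\pi}\le(\EE\Vert\bg\Vert)^2&\le\EE\Vert\bJ^{1/2}\bg\Vert\cdot\EE\Vert\bJ^{-1/2}\bg\Vert\\
&\le\sqrt{\tr\bJ}\cdot2\sqrt M/c_0.
\end{align*}
So $\tr\bJ\ge c_0^2d^2/(\pi^2M)$, which completes \eqref{LB3}. Together, \eqref{LB1}--\eqref{LB3} give $\Phi\le(\frac14+6+1+\pi^2)V\le18V$.

\emph{Proof of \eqref{LB4}.} Now each $\bB(\bu)$ is diagonal. The eigenvectors of the $n$ smallest eigenvalues of $\bJ$ span a space that $\bB$ maps onto an $n$-dimensional space of diagonal matrices. Its intersection with the cube $[-1,1]^M$ has a vertex, at which at least $n$ entries equal $\pm1$. For the corresponding $\bu$, \eqref{top} gives $\bu^\top\bJ\bu\ge n\ge nc_0^2\Vert\bu\Vert^2$. So the $n$th smallest eigenvalue is at least $nc_0^2$, and $\tr\bJ\ge c_0^2d^2/2$.
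\end{proof}

\begin{proof}[Proof of Corollary \ref{Cseed}]
Under (i), $\by$ is still Gaussian given the transmissions, with $\mathbf S\odot\bx\bx^\HH$ in place of $\bx\bx^\HH$. This matrix is positive semidefinite and has the same trace. With $\bQ(\bw)=\EE[\mathbf S\odot\bx\bx^\HH]$, the proofs of Lemmas \ref{Lgauss} and \ref{Linfo} and of \eqref{LB2} are unchanged.

Under (ii), index the matrices by the seed $\omega$. Apply Lemma \ref{Lgauss} to the joint law of $(\omega,\by)$, and take the projection in Lemma \ref{Linfo} separately for each $\omega$. Then \eqref{B1} and \eqref{B2} hold with their left sides averaged over $\omega$. Set $g(\bp)=\EE_\omega\ln\det\bC_{\bp,\omega}$ and $t^2=\EE_\omega\Vert\bX_\omega\Vert_F^2$. The determinant estimate of Step 1 holds for each $\omega$, so \eqref{curv} holds. So do \eqref{s2} and \eqref{s3}, with averaged traces.

Finally, $\Vert\bX_\omega\Vert_F\le\kappa t$, where $\kappa^{-2}$ is the smallest positive seed probability. Hence \eqref{s1} holds with $1+\kappa t$ in place of $1+t$. This replaces $1-2\epsilon'$ by $1-2\kappa\epsilon'$, which does not affect the limit.
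\end{proof}

\begin{proof}[Proof of Theorem \ref{Tconv}]
Stack the states as $\bW_k$, and let $f(\bW)=\sum_if_i(\bw_i)$. Let $\bL$ be the Kronecker product of the Laplacian with $\bI_d$, so that $\mathbf 0\preceq\bL\preceq2\Lambda\bI$. Let $\hat\bW$ minimize $f(\bW)+\frac{\gamma}{2\eta}\bW^\top\bL\bW$ over $\mathbb R^{Nd}$.

We first bound $\bX=\hat\bW-\mathbf 1\otimes\bw^*$. With $\bg=\nabla f(\mathbf 1\otimes\bw^*)$ and $\bDel=\nabla f(\hat\bW)-\bg$, optimality reads
$$\bDel+\bg+(\gamma/\eta)\bL\bX=\mathbf 0.$$
Both $\bg$ and $\bL\bX$ are orthogonal to $\ker\bL$, and hence so is $\bDel$. Let $\bX_\perp$ be the component of $\bX$ orthogonal to $\ker\bL$. Multiplying by $\bX^\top$ and using $\bDel^\top\bX\ge0$,
$$\lambda_2\Vert\bX_\perp\Vert^2\le\bX^\top\bL\bX\le(\eta/\gamma)\sqrt N\nabla_{\max}\Vert\bX_\perp\Vert.$$
It follows that
\begin{align}
\label{dis}
\Vert\bX_\perp\Vert\le\frac{\eta\sqrt N\nabla_{\max}}{\gamma\lambda_2},\quad\hat\bW^\top\bL\hat\bW\le\frac{\eta^2N\nabla_{\max}^2}{\gamma^2\lambda_2}.
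\end{align}
Co-coercivity gives $\Vert\bDel\Vert^2\le L\bDel^\top\bX=L\bDel^\top\bX_\perp$, so $\Vert\bDel\Vert\le L\Vert\bX_\perp\Vert$. Then $\mu\Vert\bX\Vert^2\le\bDel^\top\bX_\perp\le L\Vert\bX_\perp\Vert^2$. Thus $\Vert\bX\Vert\le\sqrt N\mathcal B\le\zeta$, and $\hat\bW\in\cW^N$.

Next, let $\bY_k=\bW_k-\hat\bW$ and $\bDel_k=\nabla f(\bW_k)-\nabla f(\hat\bW)$. The values of $D$ at the $N$ nodes sum to $2\bW_k^\top\bL\bW_k$. By \eqref{ab}, the stacked consensus signal has conditional variance at most
$$\Sigma_k=4a\bY_k^\top\bL\bY_k+4a\hat\bW^\top\bL\hat\bW+Nab.$$
Its conditional mean is $-\bL\bW_k$, and the projection is non-expansive and fixes $\hat\bW$. Hence
\begin{align*}
&\EE[\Vert\bY_{k+1}\Vert^2\,|\,\bW_k]\le\Vert\bY_k-\eta\bDel_k-\gamma\bL\bY_k\Vert^2+\gamma^2\Sigma_k\\
&\quad\le\Vert\bY_k\Vert^2-2\eta(1-\eta L)\bDel_k^\top\bY_k\\
&\qquad-2\gamma(1-2\gamma\Lambda)\bY_k^\top\bL\bY_k+\gamma^2\Sigma_k\\
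&\quad\le(1-\mu\eta)\Vert\bY_k\Vert^2+N\Big(\frac{4a\eta^2\nabla_{\max}^2}{\lambda_2}+\gamma^2ab\Big).
\end{align*}
The second step uses $\Vert\bDel_k\Vert^2\le L\bDel_k^\top\bY_k$ and $\bL^2\preceq2\Lambda\bL$. The third uses the stepsize conditions, strong convexity and \eqref{dis}. Unrolling from $\Vert\bY_0\Vert^2\le4NR^2$ gives
$$\frac{\EE\Vert\bY_k\Vert^2}{N}\le4R^2e^{-\mu\eta k}+\frac{4a\eta\nabla_{\max}^2}{\mu\lambda_2}+\frac{\gamma^2ab}{\mu\eta}.$$
Taking square roots and adding $\Vert\bX\Vert/\sqrt N\le\mathcal B$ proves \eqref{rate}.
\end{proof}

\begin{lemma}
\label{Lgauss}
Fix an unbiased code, $\bv$ and $\cN$, and let $\bC=\bC(\cN)$. Then \eqref{unbiased} also holds for $\by\sim\mathcal{CN}(\mathbf 0,\bC)$, and $\var_\bC(\phi)\le V$. If \eqref{cancel} holds, then $\var_\bC(\phi)\le aD$.
\end{lemma}
\begin{proof}
Replace each neighbor by $n$ copies with gain $\Lambda_j/n$. This changes neither $D$ nor the right side of \eqref{unbiased}. Given the transmissions, $\by$ is Gaussian with covariance
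$$\bC_n=\sigma^2\bI+\sum_j\frac{\Lambda_j}{n}\sum_{l=1}^n\bx_{j,l}\bx_{j,l}^\HH.$$
Almost surely, $\bC_n\to\bC$ and the range of $\bC_n$ lies in that of $\bC$. So the Gaussian densities on the latter range eventually exist and converge pointwise. By Scheff\'e's lemma and bounded convergence, the law $P_n$ of $\by$ tends to $P=\mathcal{CN}(\mathbf 0,\bC)$ in total variation.

Let $\psi$ be $\phi$ minus the right side of \eqref{unbiased}. Truncating $\Vert\psi\Vert^2$ and passing to the limit gives
$$\int\Vert\psi\Vert^2\,\mathrm dP\le\liminf_n\int\Vert\psi\Vert^2\,\mathrm dP_n.$$
The right side is at most $V$, and at most $aD$ under \eqref{cancel}. Since $\int\psi\,\mathrm dP_n=\mathbf 0$, the Cauchy--Schwarz inequality gives $\Vert\int\psi\,\mathrm dP\Vert^2\le2V\,|P-P_n|(\mathbb C^M)\to0$.
\end{proof}

\begin{lemma}
\label{Linfo}
In the setting of Lemma \ref{Lgauss}, let $\bC$ be nonsingular. There is a linear map $\bB$ from $\mathbb R^d$ to the Hermitian matrices such that, for all $\bu\in\mathbb R^d$ and $\bw\in\cW$,
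\begin{align}
\label{B1}
\tr(\bB(\bu)\bQ(\bw))&=\bu^\top(\bw-\bv),\\
\label{B2}
\Vert\bC^{1/2}\bB(\bu)\bC^{1/2}\Vert_F^2&\le\var_\bC(\bu^\top\phi).
\end{align}
For an energy detector and $\bC=\sigma^2\bI$, each $\bB(\bu)$ is diagonal.
\end{lemma}
\begin{proof}
This is a Cram\'er--Rao argument. In $L^2(P)$, let $\by^\HH\bB(\bu)\by-\tr(\bB(\bu)\bC)$ be the orthogonal projection of $\bu^\top\phi$ onto the centered Hermitian forms. The identity $\mathrm{cov}(\by^\HH\bB\by,\by^\HH\bB'\by)=\tr(\bB\bC\bB'\bC)$ gives \eqref{B2}. When $\bC=\sigma^2\bI$, off-diagonal forms are orthogonal to all functions of the moduli, which proves the last claim.

Let $\cN'$ be another neighborhood and $\bDel=\bC(\cN')-\bC$. Let $\mathbf m$ and $\mathbf m'$ be the right sides of \eqref{unbiased} for $\cN$ and $\cN'$. Merge the two neighborhoods, scaling their gains by $1-t$ and $t$. By Lemma \ref{Lgauss}, $\phi$ has mean $\mathbf m+t(\mathbf m'-\mathbf m)$ under $\mathcal{CN}(\mathbf 0,\bC+t\bDel)$, for $0\le t\le1$.

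For small $t$, the density of this law relative to $P$ and its $t$-derivative are bounded by a constant times $\exp(\by^\HH\bC^{-1}\by/4)$, which lies in $L^2(P)$. So the density is differentiable in $L^2(P)$ at $t=0$. Its derivative is the centered Hermitian form with matrix $\bC^{-1}\bDel\bC^{-1}$. Differentiating the mean gives
$$\bu^\top(\mathbf m'-\mathbf m)=\tr(\bB(\bu)\bDel).$$
Subtracting this identity for empty $\cN'$ from the one for $\cN'=\{(\Lambda,\bw)\}$ proves \eqref{B1}.
\end{proof}

\begin{lemma}
\label{Lsimplex}
For $\sigma=0$, the simplex code is self-cancelling.
\end{lemma}
\begin{proof}
Write $p_m=p_m(\bv)$ and $p_{j,m}=p_m(\bw_j)$. Let $h=\sum_jh_j$ and $\epsilon_m=\sum_jh_j(\sqrt{p_{j,m}}-\sqrt{p_m})$, so that $[\by]_m=\sqrt{ME}(h\sqrt{p_m}+\epsilon_m)$. Since $\sum_mp_m(\bz_m-\bv)=\mathbf 0$,
$$\phi=\sum_m\big(2\sqrt{p_m}\,\mathrm{Re}(\bar h\epsilon_m)+|\epsilon_m|^2\big)(\bz_m-\bv).$$
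Let $\tau_m=\EE|\epsilon_m|^2$ and $D_m=\sum_j\Lambda_j(p_{j,m}-p_m)^2$. Both $\sqrt{p_m}$ and $|\sqrt{p_{j,m}}-\sqrt{p_m}|$ are at most $\sqrt{p_{j,m}}+\sqrt{p_m}$. Hence $p_m\tau_m\le D_m$ and, by the Cauchy--Schwarz inequality, $\tau_m^2\le\Lambda D_m$. By the Gaussian fourth-moment formula, the $m$th coefficient in $\phi$ has second moment at most $16\Lambda p_m\tau_m+4\tau_m^2\le20\Lambda D_m$. Since $p_m(\cdot)$ is affine, $D_m$ is at most a constant times $D$, and \eqref{cancel} follows.
\end{proof}

\end{document}
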